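# Testing a Cross-Covariance of Sub-Gaussian Variables under Unknown and Unbounded Multiplicative Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing thresholds for testing a cross-covariance under multiplicative measurement errors require light-tailed errors with known parameters. We ask whether anything must be assumed about the error distribution. For centered sub-Gaussian data and non-negative errors independent of the data, the answer is no. A single test controls the family-wise error rate in finite samples under every error distribution, and it has a polynomial detection rate unless the product $\gamma$ of the two errors is almost surely zero. When $\gamma$ has a moment of order $\eta\in(0,2)$, the test attains the rate $n^{-1/2+(1/\eta-1/2+o(1))/\log\log n}$. This rate is minimax, including the constant $1/\eta-1/2$. Without any moment, the exponent is the Cauchy measure of a set of frequencies. Unknown means are allowed when the errors of the two blocks are independent.

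**Keywords:** Covariance matrix; measurement error; heavy tails; Mellin transform; minimax rate.

## 1 Introduction

Let $(Z_1,Z_2)$ be a centered pair of sub-Gaussian variables, and let $(\gamma_1,\gamma_2)$ be an independent pair of non-negative errors, which may depend on each other. We observe $n$ independent copies of $(\gamma_1Z_1,\gamma_2Z_2)$ and wish to test whether $\mathbb EZ_1Z_2=0$. Park, Wang and Lim (2023) obtained a threshold for this test from a Hanson-Wright inequality for bilinear forms. Their errors are bounded, their procedure uses the bounds and moments of the errors, and they left more general errors to future work. Hanson-Wright inequalities for sub-Weibull variables (Götze et al., 2021; He et al., 2024; Dai et al., 2025) weaken boundedness, but still need all moments and a known tail parameter.

In this paper, we ask what is possible when nothing is known about $\gamma=\gamma_1\gamma_2$. If $\mathbb E\gamma=\infty$, the observed product has no mean, and it is not evident that the hypothesis is even identifiable. Signs are unaffected by positive errors, but they test the median of $Z_1Z_2$ rather than its mean. If $\mathbb E\gamma^\eta<\infty$ for some $1<\eta<2$, robust mean estimators give the rate $n^{-1/2+b}$ with $b=1/\eta-1/2$, which is optimal under a moment condition alone (Bubeck et al., 2013; Devroye et al., 2016).

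We show that the hypothesis is testable whenever $\gamma$ is not almost surely zero. Independence between the error and the data reduces the loss $n^b$ to $n^{(b+o(1))/\log\log n}$, also for $\eta\le1$, and no further. Table 1 summarizes the rates.

| Condition on $\gamma$ | Earlier rate | This paper (one test) |
|---|---|---|
| Bounded or sub-Weibull | $n^{-1/2}$, known parameters | $\sqrt{(\log\log n)/n}$ |
| $\mathbb E\gamma^\eta<\infty$, $1<\eta<2$ | $n^{-1/2+b}$ | $n^{-1/2+(b+o(1))/\log\log n}$ |
| $\mathbb E\gamma^\eta<\infty$, $0<\eta\le1$ | none known to us | $n^{-1/2+(b+o(1))/\log\log n}$ |
| ${\rm P}(\gamma>0)>0$ | none known to us | $n^{-\omega/2+o(1)}$, $\omega=\omega(\gamma)>0$ |

*Table 1: Detection rates of tests that do not use the full error distribution.*

Work on multiplicative deconvolution assumes a known error density (Belomestny and Goldenshluger, 2020; Brenner Miguel et al., 2023) or estimates it from a separate sample (Brenner Miguel et al., 2024; see also Johannes and Siebel, 2026). We have neither. The closest result is that of Gassiat et al. (2022), who remove unknown additive noise with independent components by cross-multiplying transforms and continuing them analytically, following Meister (2007). They need a signal whose Laplace transform is finite everywhere, which fails for $\log|Z_1Z_2|$ already with Gaussian data.

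Our way of cancelling the error is a form of the cross-relation identity of Xu et al. (1995), with the two signs of the data as the two channels. The use of complex analysis to find sharp rates for a linear functional follows Polyanskiy et al. (2017).

Section 2 states the results for one product, and Section 3 carries them over to a cross-covariance matrix. Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Main result

For a random variable $X$, write
$$\|X\|_{\psi_2}=\inf\{K>0:\mathbb Ee^{X^2/K^2}\le2\},\qquad \|X\|_{2,1}=\int_0^\infty\sqrt{{\rm P}(|X|>x)}\,dx.$$
The second quantity is finite if $X$ has a moment of order above two. We compare two laws by
$$d(U,U')^2=\sup_{x>0}\sum_{\pm}\Big(\sqrt{{\rm P}(\pm U>x)}-\sqrt{{\rm P}(\pm U'>x)}\Big)^2 .$$
Let $\mathcal V_\kappa$ be the class of variables with $\mathbb E|V|=1$ and $\mathbb Ee^{|V|/\kappa}\le2$.

We observe independent copies $W_1,\dots,W_n$, $n\ge2$, of $W=\gamma V$, where $V\in\mathcal V_\kappa$ and $\gamma\ge0$ are independent. The target is $\theta=\mathbb EV$. The condition $\mathbb E|V|=1$ only fixes a scale, which $\gamma$ absorbs. The bound $\kappa$ is assumed known; some restriction of this kind is necessary even without errors (Bahadur and Savage, 1956).

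If $V'$ is an independent copy of $V$, then, whatever the law of $\gamma$,
$$W|V'|\overset{d}{=}|W|V'. \tag{1}$$
We collect the means of all candidates that nearly satisfy (1). Let $\hat W$ follow the empirical law of the sample. For $0<\alpha<1$, put
$$N=\frac{n}{\log(4\lceil\log_2n\rceil/\alpha)},\qquad I=\Big\{\mathbb EV':\ V'\in\mathcal V_\kappa,\ d\big(\hat W|V'|,|\hat W|V'\big)\le\frac8{\sqrt N}\Big\}. \tag{2}$$
Here and below, $V'$ is independent of all other variables. The constraints are convex in the law of $V'$, so $I$ is an interval. Its length is governed by the non-random quantity
$$r_\gamma(N)=\sup\Big\{|\mathbb EV-\mathbb EV'|:\ V,V'\in\mathcal V_\kappa,\ d\big(\gamma V|V'|,\gamma|V|V'\big)\le\frac{16}{\sqrt N}\Big\}. \tag{3}$$

**Theorem 1.** *For every $V\in\mathcal V_\kappa$ and every law of $\gamma\ge0$, with probability at least $1-\alpha$,*
$$\theta\in I\subset[\theta-r_\gamma(N),\ \theta+r_\gamma(N)].$$

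To bound $r_\gamma$, define
$$\phi(s)=\mathbb E[\gamma^s;\gamma>0],\qquad\Omega=\{t\in\mathbb R:\phi(it)\ne0\},\qquad\omega(\gamma)=\int_\Omega\frac{dt}{\pi(1+t^2)}.$$
For $M>1$, let $\mathcal G(\eta,M)$ be the scale-invariant class of errors with $0<\mathbb E\gamma^\eta\le M(\mathbb E\gamma^{\eta/2})^2<\infty$.

**Theorem 2.** *Assume ${\rm P}(\gamma>0)>0$.*

*(a) If $\|\gamma\|_{2,1}<\infty$, then for a numerical constant $C$,*
$$r_\gamma(N)\le C\kappa^2\,\frac{\|\gamma\|_{2,1}}{\mathbb E\gamma}\,N^{-1/2}.$$

*(b) For $0<\eta\le2$ and $M>1$, as $N\to\infty$,*
$$\sup_{\gamma\in\mathcal G(\eta,M)}r_\gamma(N)\le N^{-\frac12+\frac{1/\eta-1/2+o(1)}{\log\log N}}.$$

*(c) For every fixed $\gamma$, we have $r_\gamma(N)\le N^{-\omega(\gamma)/2+o(1)}$ as $N\to\infty$.*

The set $\Omega$ is a neighborhood of zero, so $\omega(\gamma)>0$. In particular, the law of $W$ determines $\theta$. We have $\omega(\gamma)=1$ if, for example, $\log\gamma$ is infinitely divisible. The interval (2) attains all three bounds without knowing which one applies.

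We next show that (b) and (c) cannot be improved in general. Call a rate $\Delta_N$ *undetectable through $\gamma$* if, for all large $N$, there are $V_0,V_1\in\mathcal V_3$ with $|V_0|,|V_1|\le2$ and
$$\mathbb EV_0=0,\qquad\mathbb EV_1\ge\Delta_N,\qquad\chi^2(\gamma V_1\,\|\,\gamma V_0)=o(1/N).$$
Here $\chi^2$ is the chi-square divergence. The laws of $N$ observations are then at total variation distance $o(1)$, so no test can separate them, even if it knows the law of $\gamma$.

**Theorem 3.** *(a) Let $0<\eta<2$, $M>1$ and $0<a<1/\eta-1/2$. There is $\gamma\in\mathcal G(\eta,M)$ through which $N^{-1/2+a/\log\log N}$ is undetectable.*

*(b) Suppose $\gamma>0$ and $\log\gamma$ has a density $g$ such that, for some $C>0$ and integer $k\ge0$,*
$$g(z+y)\le C(1+|y|)^kg(z),\qquad y,z\in\mathbb R. \tag{4}$$
*If the boundary of $\Omega$ has Lebesgue measure zero, then $N^{-a/2}$ is undetectable through $\gamma$ for every $a>\omega(\gamma)$.*

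Condition (4) holds whenever $\log\gamma$ has an independent Cauchy summand, and adding such a summand does not change $\Omega$. For example, $\phi(it)=(1-|t|/\tau)_+e^{-|t|}$ has the optimal rate $n^{-(\arctan\tau)/\pi+o(1)}$. Thus every exponent in $(0,1/2)$ occurs.

The upper bounds use two lemmas. The first is a standard confidence band (cf. Wellner, 1978), for which we need an explicit constant. The second limits how fast the Mellin transform of an error can decay.

**Lemma 1.** *With probability at least $1-\alpha$, $d(\hat W,W)\le4/\sqrt N$.*

**Lemma 2.** *Let $\gamma\in\mathcal G(\eta,M)$ with $\mathbb E\gamma^\eta=1$. For $0<c<\eta$ and $\lambda>\pi/\eta$,*
$$\int_{\mathbb R}e^{-\lambda|t|}\log\frac1{|\phi(c+it)|}\,dt\le C(\eta,M,\lambda).$$

## 3 Application to testing the cross-covariance matrix

Let $\boldsymbol X\in\mathbb R^p$, $\boldsymbol Y\in\mathbb R^q$ and $\sigma_{k\ell}={\rm Cov}(X_k,Y_\ell)$. As in Park, Wang and Lim (2023), we test all hypotheses $\mathcal H_{0,k\ell}:\sigma_{k\ell}=0$ while controlling the family-wise error rate (FWER).

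**Assumption 1.** For all $k,\ell$, $\ 0<\|X_k\|_{\psi_2}\|Y_\ell\|_{\psi_2}\le\kappa\,\mathbb E|X_kY_\ell|<\infty$.

**Assumption 2.** We observe $n$ independent copies of $(\tilde{\boldsymbol X},\tilde{\boldsymbol Y})$, where $\tilde X_k=\delta_k^XX_k$ and $\tilde Y_\ell=\delta_\ell^YY_\ell$. The errors $(\boldsymbol\delta^X,\boldsymbol\delta^Y)$ are non-negative and independent of $(\boldsymbol X,\boldsymbol Y)$.

Centered Gaussian data with positive variances satisfy Assumption 1 with $\kappa=4\pi/3$. We write $\gamma_{k\ell}=\delta^X_k\delta^Y_\ell$.

### 3.1 Centered data case

Suppose $\mathbb E\boldsymbol X=0$ or $\mathbb E\boldsymbol Y=0$. The errors may be arbitrarily dependent. By $|xy|\le(x^2+y^2)/2$ and the Cauchy-Schwarz inequality, $X_kY_\ell/\mathbb E|X_kY_\ell|\in\mathcal V_\kappa$. We build (2) from $W_j=\tilde X_{jk}\tilde Y_{j\ell}$ at level $\alpha/(pq)$, so that
$$N=n/\log(4pq\lceil\log_2n\rceil/\alpha),$$
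and reject $\mathcal H_{0,k\ell}$ if $0\notin I$. Theorem 1 and a union bound give the following.

**Corollary 1.** *With probability at least $1-\alpha$, no true hypothesis is rejected, and every hypothesis with $|\sigma_{k\ell}|>r_{\gamma_{k\ell}}(N)\,\mathbb E|X_kY_\ell|$ is rejected.*

If $\gamma_{k\ell}\le B$ and $\mathbb E\gamma_{k\ell}=u$, then $\|\gamma_{k\ell}\|_{2,1}\le\sqrt{Bu}$. For fixed $\kappa$, the rate is then $\sqrt{B/(uN)}$. The threshold of Park, Wang and Lim (2023) has order $(B/u)\sqrt{\log(pq/\alpha)/n}$ and requires knowing $B$ and $u$. The truncated normal errors suggested in their discussion also fall under Theorem 2(a). Half-Cauchy errors, for which $u=\infty$, fall under Theorem 2(b).

### 3.2 Non-centered data case

Now let the means be unknown and $n\ge4$. Assume that $\boldsymbol\delta^X$ and $\boldsymbol\delta^Y$ are independent, with any dependence inside each block. For $j\le\lfloor n/2\rfloor$, an independent fair coin chooses between
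$$W_j=\tilde X_{2j,k}\tilde Y_{2j,\ell}\qquad\text{and}\qquad W_j=-\tilde X_{2j,k}\tilde Y_{2j-1,\ell}.$$
The error factor has the law of $\gamma_{k\ell}$ under both choices, so it is independent of the data factor. The data factor has mean $\sigma_{k\ell}/2$ and absolute mean $m_{k\ell}/2$, where
$$m_{k\ell}=\mathbb E|X_kY_\ell|+\mathbb E|X_k|\,\mathbb E|Y_\ell|.$$
After normalization it lies in $\mathcal V_{2\kappa}$. Hence Corollary 1 holds with $(n,\kappa,\mathbb E|X_kY_\ell|)$ replaced by $(\lfloor n/2\rfloor,2\kappa,m_{k\ell})$.

Unknown means and arbitrarily dependent errors cannot be allowed together. Let $S$ be positive, bounded and non-constant. The pair $(X,Y)=(1,1)$ with errors $(S,S)$ gives the same data as the pair $(S,S)$ without errors, but only the first has zero covariance.

### 3.3 Known error case

The lower bounds persist in high dimension, even when the error law is known. Take $q=1$ and $N=n/\log(ep)\to\infty$, and let $\gamma,V_0,V_1$ be as in Theorem 3. Let $Y$ be a fair sign, $\delta^Y=1$, and $X_k=YV^{(k)}$, where $Y$, the $V^{(k)}$ and the errors $\delta^X_k\sim\gamma$ are all independent.

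Under $P_0$, every $V^{(k)}$ has the law of $V_0$. Under $P_k$, the $k$th one has the law of $V_1$ instead, so that $\sigma_{k1}\ge\Delta_N$. These models satisfy the conditions of both previous subsections with $\kappa=3$. The data are equivalent to the independent variables $Y$ and $\delta_k^XV^{(k)}$. Hence, for the laws of the whole sample,
$$\chi^2\Big(\frac1p\sum_{k=1}^pP_k\,\Big\|\,P_0\Big)=\frac{\{1+o(1/N)\}^n-1}p\le\frac{(ep)^{o(1)}-1}p\to0 .$$
Every procedure with FWER at most $\alpha$ therefore has power at most $\alpha+o(1)$ under some $P_k$. For fixed $\alpha$, the difference between this $N$ and that of Section 3.1 does not affect the exponents in Theorem 2(b) and (c).

## 4 Discussion

A non-negative multiplicative error that is independent of centered data, and not almost surely zero, cannot conceal whether their covariance vanishes. One moment of any positive order already gives an almost parametric rate.

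The constants in (2) are conservative, and we have not studied how best to solve its infinite-dimensional convex program. Theorem 3(a) concerns the worst error in a moment class, and particular errors can be easier. Finally, our lower bounds put the whole error on one coordinate. For a specific joint law of two errors, a test using the pair rather than its product may do better.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

Brenner Miguel, S., Comte, F. and Johannes, J. (2023). Linear functional estimation under multiplicative measurement errors. *Bernoulli* 29; arXiv:2111.14920.

Brenner Miguel, S., Johannes, J. and Siebel, M. (2024). Multiplicative deconvolution under unknown error distribution. *Electron. J. Stat.* 18; arXiv:2308.08423.

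Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.

Dai, G., He, Y., Wang, K. and Zhu, Y. (2025). A note on the improved sparse Hanson-Wright inequalities. arXiv:2505.20799.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Götze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.* 26.

He, Y., Wang, K. and Zhu, Y. (2024). Sparse Hanson-Wright inequalities with applications. arXiv:2410.15652.

Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

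Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16.

Park, S., Wang, X. and Lim, J. (2023). Sparse Hanson-Wright inequality for a bilinear form of sub-Gaussian variables. *Stat* 12; arXiv:2209.05685.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. COLT*.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* 45.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43.

# Appendix

## A Proof of Theorem 1

### A.1 Proof of Lemma 1 (confidence band)

For each sign, we may represent ${\rm P}(\pm\hat W>x)$ as $G_n({\rm P}(\pm W>x))$, where $G_n$ is the empirical distribution function of $n$ independent uniform variables. The process $G_n(u)/u$ is a martingale as $u$ decreases, and $\mathbb Ee^{tnG_n(v)}\le e^{nv(e^t-1)}$ for real $t$. Doob's inequality gives, for $y>1$,
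$${\rm P}\Big(\sup_{v\le u\le1}G_n(u)/u\ge y\Big)\le e^{-nv(y\log y-y+1)}\le e^{-nv(\sqrt y-1)^2}.$$
The same bound holds for the event that the infimum is at most $y\in(0,1)$.

Take $\sqrt y=1\pm(Nv)^{-1/2}$, omitting the lower deviation when this number is not positive. With probability at least $1-2e^{-n/N}$,
$$|\sqrt{G_n(u)}-\sqrt u|\le\sqrt{2/N},\qquad v\le u\le2v.$$
Apply this to $v=2^{-j}$, $1\le j\le J=\lceil\log_2n\rceil$, and to both signs. The total failure probability is at most $4Je^{-n/N}=\alpha$.

For $u\le2^{-J}\le1/n$, monotonicity bounds the deviation by $\sqrt{2/N}+n^{-1/2}$. Since $N\le n$, we get $d(\hat W,W)\le(2+\sqrt2)/\sqrt N$. ∎

### A.2 Cancelling the error

The distance $d$ satisfies the triangle inequality. Also, for any $S$ independent of $U$ and $U'$,
$$d(SU,SU')\le d(U,U'),\qquad d(|U|,|U'|)\le d(U,U').$$
The first inequality is clear for constant $S$, and follows in general from the joint convexity of $(\sqrt x-\sqrt y)^2$. The second is the reverse triangle inequality in $\mathbb R^2$.

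On the event of Lemma 1, we therefore have, for all $V'$ simultaneously,
$$\big|d(\hat W|V'|,|\hat W|V')-d(\gamma V|V'|,\gamma|V|V')\big|\le8/\sqrt N.$$
By (1), the law of $V$ is feasible in (2), so $\theta\in I$. Conversely, every feasible $V'$ satisfies the constraint in (3). ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 2 (decay of the Mellin transform)

On $0<{\rm Re}\,s<\eta$, the function $\phi$ is holomorphic and $|\phi|\le1$. Put $u=-\log|\phi|\ge0$. By Hölder's inequality, $u$ is concave on $(0,\eta)$, so for real $x$,
$$u(x)\le u(x)+u(\eta-x)\le2u(\eta/2)\le\log M.$$

For $\delta>0$, let $u_\delta=\frac12\log\{(1+\delta)/(|\phi|^2+\delta)\}$. This function is smooth, bounded and superharmonic, with $0\le u_\delta\le u$. Its derivatives are bounded on closed substrips. Define
$$U(x)=\int_{\mathbb R}u_\delta(x+it)e^{-\lambda|t|}dt\ge0.$$
Using $\partial_x^2u_\delta\le-\partial_t^2u_\delta$ and integrating by parts, we get
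$$U''(x)+\lambda^2U(x)\le2\lambda u_\delta(x)\le m:=2\lambda\log M. \tag{5}$$

Choose $[x_0,x_0+\ell]\subset(0,\eta)$ with $\ell>\pi/\lambda$, and let $v(x)=\sin(\pi(x-x_0)/\ell)$. On this interval,
$$\int vU''=\frac\pi\ell\{U(x_0)+U(x_0+\ell)\}-\frac{\pi^2}{\ell^2}\int vU.$$
With (5), this gives $(\lambda^2-\pi^2/\ell^2)\int vU\le m\ell$. Hence $U(x_1)\le C(\eta,M,\lambda)$ at some $x_1\in[x_0,x_0+\ell]$.

By (5), $U(x)+mx(\eta-x)/2$ is non-negative and concave on $(0,\eta)$. Its value at $c$ is thus at most $\eta/\min(x_1,\eta-x_1)$ times its value at $x_1$. This bounds $U(c)$ uniformly in $\delta$. Fatou's lemma, as $\delta\to0$, completes the proof. ∎

### B.2 Bounds on $r_\gamma(N)$

Fix $V,V'$ satisfying the constraints in (3). All estimates below are uniform in this pair. Put
$$\epsilon=N^{-1/2},\qquad R=|VV'|,\qquad\xi={\rm sign}(V)-{\rm sign}(V'),\qquad F(s)=\mathbb E[\xi R^s].$$
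Then $|\xi|\le2$, $F(1)=\mathbb EV-\mathbb EV'$, and ${\rm P}(R>x)\le4e^{-\sqrt x/\kappa}$.

**Step 1. A weighted tail inequality.** The variables $\gamma V|V'|$ and $\gamma|V|V'$ both have absolute value $\gamma R$. Write each difference of their tail probabilities as $(\sqrt a-\sqrt b)(\sqrt a+\sqrt b)$. The Cauchy-Schwarz inequality and (3) give
$$\big|\mathbb E[\xi;\gamma R>x]\big|\le32\epsilon\sqrt{{\rm P}(\gamma R>x)},\qquad x>0. \tag{6}$$

**Step 2. Proof of (a).** Integrating (6) gives $|F(1)|\,\mathbb E\gamma\le32\epsilon\|\gamma R\|_{2,1}$. Splitting according to $2^{j-1}<R\le2^j$, we obtain
$$\|\gamma R\|_{2,1}\le\|\gamma\|_{2,1}\sum_{j\in\mathbb Z}2^j\sqrt{{\rm P}(R>2^{j-1})}\le4\|\gamma\|_{2,1}\|R\|_{2,1}\le64\kappa^2\|\gamma\|_{2,1}.$$
This proves (a).

**Step 3. Reduction to a bounded holomorphic function.** Let $L=\log(1/\epsilon)$ be large, and set $T=(2\kappa L)^2\ge1$, so that ${\rm P}(R>T)\le4\epsilon^2$. The function
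$$G(s)=\tfrac12\mathbb E[\xi(R/T)^s;R\le T]$$
is holomorphic and bounded by one on ${\rm Re}\,s>0$. By the Cauchy-Schwarz inequality,
$$|F(s)-2T^sG(s)|\le2\mathbb E[1+R;R>T]\le C\epsilon,\qquad0<{\rm Re}\,s\le1. \tag{7}$$
For $0\le c<1$, let $\nu_c$ be the centered Cauchy law with scale $1-c$. It is the harmonic measure of the half-plane ${\rm Re}\,s>c$ at the point $1$. Since $\log|G|$ is subharmonic and bounded above, for $0<c<1$ we have
$$|F(1)|\le C\epsilon+CL^2\exp\Big\{\int\log|G(c+it)|\,\nu_c(dt)\Big\}. \tag{8}$$
The constants in (7) and (8) depend only on $\kappa$.

**Step 4. Proof of (b).** Since $r_\gamma$ is invariant under scaling of $\gamma$, assume $\mathbb E\gamma^\eta=1$. Fix $0<c<\eta/2$ and $\lambda>\pi/\eta$. Constants in this step depend only on $\kappa,\eta,M,c,\lambda$.

Markov's inequality gives ${\rm P}(\gamma R>x)\le\min(1,Cx^{-\eta})$. Thus, for $s=c+it$, (6) yields
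$$|\phi(s)F(s)|=\Big|s\int_0^\infty x^{s-1}\mathbb E[\xi;\gamma R>x]\,dx\Big|\le C|s|\epsilon.$$
Combine this with (7), $|\phi|\le1$ and $|G|\le1$. With $u=-\log|\phi|$, we get
$$\log|G(c+it)|\le-L+\log\{C(1+|t|)\}+\min\{L,u(c+it)\}.$$
The middle term is $\nu_c$-integrable. For the last term, split the integral at $|t|=\tau$ and use Lemma 2:
$$\int\min\{L,u(c+it)\}\,\nu_c(dt)\le\frac{2(1-c)}{\pi\tau}L+Ce^{\lambda\tau}.$$
Take $\tau=\lambda^{-1}\log(L/\log^2L)$. Since $L=\frac12\log N$, (8) gives
$$\log|F(1)|\le-\frac12\log N+\Big\{\frac{(1-c)\lambda}\pi+o(1)\Big\}\frac{\log N}{\log\log N}.$$
As $c\uparrow\eta/2$ and $\lambda\downarrow\pi/\eta$, the coefficient $(1-c)\lambda/\pi$ tends to $1/\eta-1/2$. This proves (b).

**Step 5. Proof of (c).** Let $D(y)=\mathbb E[\xi;Te^{-y}<R\le T]$. Then $|D|\le2$, $D$ vanishes on $(-\infty,0]$, and
$$2G(s)=s\int_0^\infty e^{-sy}D(y)\,dy.$$
Let $\mu$ be the sub-probability law of $\log\gamma$ on $\{\gamma>0\}$. By (6), for all real $y$,
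$$\Big|\int D(y+v)\,\mu(dv)\Big|=\big|\mathbb E[\xi;\gamma R>Te^{-y},R\le T]\big|\le32\epsilon+8\epsilon^2. \tag{9}$$

Fix a compact set $K\subset\Omega$ and an integer $k\ge2$. Constants may now depend on $\gamma,K,k$. Choose a Schwartz function $\rho$ whose transform $\hat\rho(t)=\int e^{itv}\rho(v)dv$ has compact support in $\Omega$ and equals one near $K$.

We use Wiener's division lemma (Katznelson, 2004, Ch. VIII, §6): if $\rho,f\in L^1$, $\hat\rho$ has compact support, and $\hat f$ has no zero on that support, then $\rho\in f*L^1$. Taking $f$ to be $\mu$ convolved with a Gaussian density gives $\rho=\psi*\mu$ for some $\psi\in L^1$. Hence (9) implies
$$\sup_y\Big|\int D(y+v)\rho(v)\,dv\Big|\le C\epsilon.$$

Let $w$ be a Schwartz function equal to $e^{-y}$ for $y\ge0$. Integrate the inner expression against $w(cy)e^{-ity}$, where $0<c<1$, and change variables:
$$\Big|\int D(y)e^{-ity}\Big\{\int\rho(v)e^{itv}w(cy-cv)\,dv\Big\}dy\Big|\le C\epsilon/c.$$
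For $t\in K$, the integral $\int\rho(v)e^{itv}v^jdv$ equals one if $j=0$ and zero if $j\ge1$. By Taylor's formula, the expression in braces therefore differs from $w(cy)$, in $L^1(dy)$, by at most
$$c^k\|w^{(k+1)}\|_1\int|v|^{k+1}|\rho(v)|\,dv.$$
It follows that $|G(c+it)|\le C(\epsilon/c+c^k)$ for $t\in K$.

Take $c=\epsilon^{1/k}$, and use $|G|\le1$ outside $K$. Since $\nu_c(K)\to\nu_0(K)$, (8) gives
$$|F(1)|\le\epsilon^{(1-1/k)\nu_0(K)-o(1)}.$$
Letting $k\to\infty$ and exhausting $\Omega$ by compact sets proves (c). ∎

## C Proof of Theorem 3

### C.1 A common construction

Let $h$ be a real function on $(0,\infty)$ with $\|h\|_1\le1/2$, and let $H(s)=\int_0^\infty e^{-sy}h(y)dy$. Let $S$ have density $|h|$ on $(0,\infty)$ and its remaining mass at zero. With an independent fair sign $\xi$, define
$$V_0=\xi e^{-S},\qquad V_1=\begin{cases}{\rm sign}(h(S))\,e^{-S},&S>0,\\ \xi,&S=0.\end{cases}$$
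Their means are $0$ and $H(1)$, and their common absolute mean lies in $[1/2,1]$.

Suppose $\log\gamma$ has density $g$. The sign and the log-modulus of $\gamma V_j$ have joint density $\frac12\{g_0(z)\pm jf(z)\}$, where
$$g_0(z)=\mathbb Eg(z+S)\ge g(z)/2,\qquad f(z)=\int g(z+y)h(y)\,dy.$$
Therefore
$$\chi^2(\gamma V_1\,\|\,\gamma V_0)\le2\int\frac{f^2}g,\qquad\int e^{sz}f(z)\,dz=\phi(s)H(s), \tag{10}$$
where the identity holds whenever both transforms converge absolutely.

Dividing $V_0$ and $V_1$ by their common absolute mean makes them bounded by 2 and puts them in $\mathcal V_3$, since $e^{2/3}<2$. This leaves the divergence unchanged and does not decrease a positive mean. It remains to choose $H$.

### C.2 Proof of (a)

Choose $\lambda<\pi/\eta$, $c\in(\eta/2,1)$ and $\rho>1$ such that
$$a<\frac{(1-c)\lambda}{\pi\rho},\qquad m:=2c-\frac\eta2<\frac\pi{2\lambda}.$$
This is possible by first taking $\lambda$ close to $\pi/\eta$, and then $c$ close to $\eta/2$ and $\rho$ close to one. Put $c'=\eta/2-c\in(-1,0)$.

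**Step 1. An error whose transform decays doubly exponentially.** Let $K_0(z)=\int_0^\infty e^{-z\cosh v}dv$ be the modified Bessel function. For $0<\beta<1$, the function $\Psi(s)=K_0(\beta\cos\lambda s)$ is holomorphic on $|{\rm Re}\,s|<\pi/(2\lambda)$. Moreover,
$$\Psi(it)=\frac12\int_{\mathbb R}e^{-\frac\beta2\cosh(v+\lambda t)}\,e^{-\frac\beta2\cosh(v-\lambda t)}\,dv$$
is an autocorrelation, so it is positive definite. By Bochner's theorem, it is the Fourier transform of a finite positive measure.

A characteristic function that extends holomorphically to a strip about the real axis is given there by its integral (Lukacs, 1970, §7.1). We may thus tilt this measure by $e^{-\eta z/2}$ to obtain $\gamma_0>0$ with
$$\mathbb E\gamma_0^s=\Psi(s-\eta/2)/\Psi(\eta/2).$$

Independently, let $\zeta=0$ with probability $1-\beta$, and otherwise let $\zeta$ have density proportional to $e^{-\eta z/2-m|z|}$. Set $\gamma=\gamma_0e^\zeta$. Its moments are finite on $(2c',2c)$, an interval containing $c'$, $c$ and $[0,\eta]$.

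Since $K_0(x)\sim\log(1/x)$ as $x\downarrow0$, both $\mathbb E\gamma^\eta$ and $\mathbb E\gamma^{\eta/2}$ tend to one as $\beta\to0$. Fix $\beta$ so small that $\gamma\in\mathcal G(\eta,M)$.

From ${\rm Re}\cos\lambda(x+it)=\cos\lambda x\cosh\lambda t$, we get
$$|\phi(x+it)|\le C\exp(-e^{\lambda|t|}/C),\qquad x\in\{c',0,c\}. \tag{11}$$
In particular, $\log\gamma$ has a density $g$. The continuous part of $\zeta$ gives $g(z)\ge C^{-1}e^{-\eta z/2-m|z|}$, so $1/g(z)\le C(e^{2cz}+e^{2c'z})$. By (10) and Plancherel's theorem,
$$\chi^2(\gamma V_1\,\|\,\gamma V_0)\le C\sum_{x\in\{c',c\}}\int|\phi(x+it)H(x+it)|^2dt. \tag{12}$$

**Step 2. A perturbation that is small at low frequencies.** Put $L=\frac12\log N+\log\log N$ and $\tau=\lambda^{-1}\log(L\log L)$. For ${\rm Re}\,s>-2$, write $z=(s+2)/\tau$ and define
$$w(s)=\frac2\pi\Big\{\arctan\frac z\rho-\arctan\frac{c+2}{\rho\tau}\Big\}-\frac6{(\rho^2-1)\tau}\cdot\frac z{1+z}.$$
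This function is holomorphic and real on the real axis. Also ${\rm Re}\,w\le1$, because ${\rm Re}\arctan(z/\rho)\le\pi/2$ and both subtracted terms have positive real part.

Let $s=x+it$ with $-1\le x\le c$ and $v=t/\tau\in[-1,1]$. Expansion about $z=iv$ gives, uniformly in $x$ and $v$,
$${\rm Re}\arctan\frac z\rho=\frac{x+2}\tau\cdot\frac\rho{\rho^2-v^2}+O(\tau^{-2}),\qquad{\rm Re}\frac z{1+z}=\frac{v^2}{1+v^2}+O(\tau^{-1}).$$
We have $x+2\le c+2<3$, $\rho/(\rho^2-v^2)-1/\rho\le v^2/(\rho^2-1)$, and $v^2/(1+v^2)\ge v^2/2$. The terms of order $1/\tau$ in ${\rm Re}\,w$ therefore have a non-positive sum. Hence ${\rm Re}\,w\le C_0\tau^{-2}$ on this rectangle, for a constant $C_0>0$. On the other hand,
$$w(1)=\frac{2(1-c)}{\pi\rho\tau}+O(\tau^{-2}).$$

Define
$$H(s)=(s+2)^{-2}\exp\{L(w(s)-1-C_0\tau^{-2})\}.$$
Since $|H(s)|\le|s+2|^{-2}$ on ${\rm Re}\,s>-2$, it is the Laplace transform of a real function $h$ on $(0,\infty)$. Inversion along ${\rm Re}\,s=-1$ gives $|h(y)|\le e^{-y}/2$, so $\|h\|_1\le1/2$.

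**Step 3. Combining the estimates.** In (12), use $|H(s)|\le e^{-L}|s+2|^{-2}$ for $|t|\le\tau$. For $|t|>\tau$, use $|H|\le1$, (11) and $e^{\lambda\tau}=L\log L$. This gives $\chi^2\le Ce^{-2L}=o(1/N)$. Finally,
$$\log H(1)=-\frac12\log N+\Big\{\frac{(1-c)\lambda}{\pi\rho}+o(1)\Big\}\frac{\log N}{\log\log N},$$
which proves (a). ∎

### C.3 Proof of (b)

The map $z(s)=(1-s)/(1+s)$ sends the right half-plane onto the unit disc. It sends the standard Cauchy law on the imaginary axis to the uniform law on the circle. Thus $\Gamma=z(i\overline\Omega)\cup\{-1\}$ is compact, symmetric under conjugation, and of measure $\omega(\gamma)<a$.

By Urysohn's lemma and Fejér's theorem, there is a polynomial $Q$ with real coefficients such that ${\rm Re}\,Q>0$ on the circle, ${\rm Re}\,Q>1$ on $\Gamma$, and $Q(0)<a$. Put $U(s)=Q(z(s))$. Since ${\rm Re}\,Q>0$ on a slightly larger disc, ${\rm Re}\,U\ge0$ on ${\rm Re}\,s\ge-\delta$ for some $\delta\in(0,1)$. Define
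$$H(s)=\delta(s+2)^{-2}e^{-LU(s)},\qquad L=\tfrac12\log N+(k+2)\log\log N.$$
Inversion along ${\rm Re}\,s=-\delta$ gives $|h(y)|\le\delta e^{-\delta y}/2$, so $\|h\|_1\le1/2$. Also $H(1)=\delta e^{-LQ(0)}/9\ge N^{-a/2}$ for large $N$.

Choose a smooth function $\varphi$ that vanishes on $(-\infty,1]$ and equals one on $[\min_\Gamma{\rm Re}\,Q,\infty)$. Set
$$H_1(t)=\varphi({\rm Re}\,U(it))\,H(it).$$
All derivatives of $t\mapsto U(it)$ are bounded, so
$$|H_1^{(j)}(t)|\le CL^{k+1}e^{-L}/(1+t^2),\qquad0\le j\le k+1.$$
By Plancherel's theorem and the Cauchy-Schwarz inequality, $H_1(t)=\int_{\mathbb R}e^{-ity}h_1(y)dy$ with
$$\int(1+|y|)^k|h_1(y)|\,dy\le CL^{k+1}e^{-L}.$$

Since $\phi(it)H(it)=\phi(it)H_1(t)$ for every $t$, we have $f(z)=\int g(z+y)h_1(y)dy$ almost everywhere. Condition (4) gives $|f|\le CL^{k+1}e^{-L}g$. By (10),
$$\chi^2(\gamma V_1\,\|\,\gamma V_0)\le CL^{2k+2}e^{-2L}=o(1/N),$$
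which proves (b). ∎
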